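# When Is a Union of Probabilistic Dependency Graphs a Factor Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two probabilistic dependency graphs (PDGs) are combined by pooling their edges, and two factor graphs by pooling their factors. We ask when the second operation can simulate the first, if each source converts its own information into factors, possibly over hidden variables. Richardson and Halpern gave such a translation when the edge weights $\alpha,\beta$ and the trade-off parameter $\gamma$ satisfy $\beta=\gamma\alpha$. For unions of two PDGs with the same graph, we answer the question throughout the range $\beta\ge\gamma\alpha$, including the limit $\gamma\to0$. The answer is a divisibility condition on the weights. If it holds, a bounded number of hidden copies of each variable gives an exact translation. If it fails, and variables have up to $k$ values, then in the worst case the two sets of factors must share variables with $2^{k^{\Omega(1)}}$ joint values, even to achieve total variation error $0.99$. For instance, two unweighted parallel edges $X\to Y$ translate efficiently at $\gamma=2/3$, but not at $\gamma=0.7$.

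## 1 Introduction

A probabilistic dependency graph (Richardson and Halpern 2021, henceforth RH) is a weighted collection of conditional probability distributions (cpds), which may disagree with one another. Much of its appeal is modularity: two sources can build PDGs separately, and the union is again a PDG. Factor graphs are modular in the same sense. Are these two kinds of modularity really different?

RH show that an unweighted PDG at $\gamma=1$ specifies the normalized product of its cpds. They also show by example that this product gives the wrong answer in their preferred semantics, the limit $\gamma\to0$, and conclude that factor graphs face significant barriers. But the example rules out only one translation. Another might transform the cpds, introduce hidden variables, or settle for an approximation. The following examples show that this freedom sometimes helps.

**Example 1 (two reports).** Two clinics study how an outcome $Y$ depends on a treatment $X$, and report cpds $p(Y\mid X)$ and $q(Y\mid X)$. An analyst would like each clinic to convert its report into factors, without seeing the other report, so that she need only multiply the results.

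The PDG has two parallel edges from $X$ to $Y$. For $0<\gamma\le1$, its distribution is

$$\mu_\gamma(x,y)\;\propto\; g(x,y)\Big(\sum_{y'}g(x,y')\Big)^{2/\gamma-2},\qquad g(x,y)=\big(p(y\mid x)\,q(y\mid x)\big)^{1/(2-\gamma)}. \tag{1}$$

At $\gamma=1$ the sum disappears. At $\gamma=2/3$ it has exponent 1, so the analyst can introduce a hidden copy $Y'$ of $Y$. The first clinic supplies the factors $p(y\mid x)^{3/4}$ and $p(y'\mid x)^{3/4}$, and the second does likewise with $q$. More copies handle every $\gamma$ for which $2/\gamma$ is an integer. At $\gamma=0.7$, she would need $6/7$ of a hidden copy. We prove that there is no efficient substitute, even an approximate one. □

**Example 2 (adding a prior).** Suppose that the first clinic also reports a distribution $\pi(X)$. Now $\gamma=2/3$ no longer works, nor does any other $\gamma$ strictly between 0 and 1. The limit $\gamma\to0$, however, does: it is a marginal of the factor graph
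$$\pi(x)\sqrt{p(y\mid x)\,p(y'\mid x)}\cdot\sqrt{q(y\mid x)\,q(y'\mid x)}.\qquad\square$$

**Example 3 (different causes).** Suppose instead that the clinics report $p(Y\mid U)$ and $q(Y\mid V)$. We show that $\gamma=1$ is then the only value in $[0,1]$ with an efficient translation. On this graph, the result of RH cannot be extended to any smaller $\gamma$. □

In what follows, we define these translations precisely and find the arithmetic condition behind the examples. Proofs are in the appendix.

## 2 Syntax

We separate the weighted graph of a PDG, which is fixed and known to both sources, from its cpds, which are not.

**Definition 2.1.** A *shape* $\mathcal G$ consists of a finite set $\mathcal N$ of variables and a finite set $\mathcal E=\mathcal E_1\sqcup\mathcal E_2$ of edges, divided between two sources. Each edge $L$ has

- a head $Y_L\in\mathcal N$;
- a tail $X_L\ne Y_L$, which is either in $\mathcal N$ or is the one-valued unit variable $\mathbb 1\notin\mathcal N$; and
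- weights $\alpha_L\ge0$ and $\beta_L>0$.

The shape is *unweighted* if all weights are 1. A *PDG* of shape $\mathcal G$ gives each variable a finite set of values and each edge a cpd $p_L(Y_L\mid X_L)$. □

Two variables of $\mathcal N$ are *adjacent* if an edge joins them, in either direction. Connected sets and components refer to this relation, and are nonempty. A *world* is a joint setting of the variables. It is *possible* if every cpd is positive on it. We consider only PDGs with a possible world, since in the others every distribution has infinite score.

**Definition 2.2.** A shape is *doubled* if any two adjacent variables are joined by an edge of $\mathcal E_1$ and an edge of $\mathcal E_2$ that point in the same direction. □

The union of two PDGs with the same graph has a doubled shape, whatever their weights.

## 3 Semantics

### 3.1 The Distribution of a PDG

Call $\gamma\ge0$ *admissible* if every edge has nonnegative *excess* $d_L:=\beta_L-\gamma\alpha_L$. For unweighted shapes, this means $\gamma\in[0,1]$. The score of a distribution $\mu$ on worlds can be written (RH, Proposition 4.6) as

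$$-\,\mathbb E_\mu\sum_L\beta_L\ln p_L(Y_L\mid X_L)-\Psi(\mu),\qquad \Psi(\mu):=\gamma H(\mu)+\sum_L d_L\,H_\mu(Y_L\mid X_L). \tag{2}$$

For admissible $\gamma>0$, the score is strictly convex on the distributions over possible worlds. We write $\mu_\gamma$ for its unique minimizer. We write $\mu_0$ for $\lim_{\gamma\to0}\mu_\gamma$, which RH denote $[\![\mathcal M]\!]^*$.

### 3.2 Modular Translations

Any one distribution is a factor graph with a single factor. Translation is a real constraint only if it respects the way the PDG was assembled.

**Definition 3.1.** Fix a shape, an admissible $\gamma$, and value sets for the variables. A *modular translation* consists of a finite set $\mathcal H$ of hidden states and two maps. For $i=1,2$, the $i$th map takes the cpds on $\mathcal E_i$ to a nonnegative function $\phi_i(\mathbf w,h)$ of a world $\mathbf w$ and a state $h\in\mathcal H$.

The translation has *error* $\varepsilon$ if, for every PDG with this shape and these value sets, the function
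$$\mathbf w\mapsto\sum_h\phi_1(\mathbf w,h)\,\phi_2(\mathbf w,h)$$
is not identically zero, and its normalization is within total variation distance $\varepsilon$ of $\mu_\gamma$. Its *width* is the number of pairs $(\mathbf w,h)$.

Let $R_\varepsilon(k)$ be the least width that achieves error $\varepsilon$, maximized over value sets of size at most $k$. It is $\infty$ if no finite width suffices. □

This covers every factor graph in which each factor depends on the cpds of only one source. To see this, multiply each source's factors together, and sum out the hidden variables that only that source uses. The maps need not be continuous or computable, and the factors may have entries of any magnitude. Throughout, asymptotic constants may depend on the shape, $\gamma$, and $\varepsilon$.

## 4 Relationship to Factor Graphs

In these terms, RH (Theorems 4.3 and 4.5) give an exact translation without hidden states when every excess is zero. Richardson, Halpern, and De Sa (2023, Theorem 6) later showed that a union of PDGs has the conditional independencies of a union of factor graphs for all $\gamma$. That result does not say whether each source can find its factors alone. We know of no earlier lower bound against general modular translations.

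### 4.1 Divisible Shapes

Everything turns on the following quantity. The *load* of a nonempty set $S\subseteq\mathcal N$ is $\gamma$ plus the total excess entering it:

$$\kappa(S):=\gamma+\sum_{L:\;X_L\notin S,\;Y_L\in S}d_L .$$

We write $\kappa(X)$ for $\kappa(\{X\})$.

**Definition 4.1.** A shape is *divisible* at $\gamma$ if

1. adjacent variables have positive loads, one of which is an integer multiple of the other; and
2. $\kappa(S)=\min_{X\in S}\kappa(X)$ whenever $S$ is a pair of adjacent variables or a component. □

In Example 1, $\kappa(X)=\kappa(\{X,Y\})=\gamma$ and $\kappa(Y)=2-\gamma$. So the shape is divisible exactly when $\gamma>0$ and $2/\gamma$ is an integer. In Example 2 the first two loads become 1, and the shape is divisible exactly when $\gamma\in\{0,1\}$.

**Theorem 4.1.** *If a shape is divisible at an admissible $\gamma$, then $\mu_\gamma$ is a marginal of a factor graph with a bounded number of copies of each variable, in which every factor is a power of a single cpd. The graph and the exponents depend only on the shape and $\gamma$. In particular, $R_0(k)\le k^{O(1)}$.*

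When all excesses vanish, all loads equal $\gamma$. The construction then makes no extra copies and reduces to that of RH.

Replicating a hidden variable in order to raise a marginal to an integer power is a known device (Doucet, Godsill, and Robert 2002). So is the connection between weighted conditional entropies and nested power sums (Liu and Ihler 2011). Our main task is to show that, for doubled shapes, nothing else is efficient when replication fails.

### 4.2 Obstructions

**Definition 4.2.** An *obstruction* at $\gamma$ consists of connected sets $A,B,C\subseteq\mathcal N$ with $A\subseteq C$, and edges $L_1\in\mathcal E_1$ and $L_2\in\mathcal E_2$ with a common head, such that

1. each of $L_1,L_2$ has an endpoint in $A$ and an endpoint in $B$ (possibly the same one); and
2. $\sigma:=\kappa(A)+\kappa(B)-\kappa(A\cup B)$ is positive and is not an integer multiple of $\kappa(C)$.

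Its *exponent* is $\theta:=\sigma/\kappa(C)$, which is $\infty$ if $\kappa(C)=0$. □

**Theorem 4.2.** *If a shape has an obstruction at an admissible $\gamma$, then $R_\varepsilon(k)\ge2^{k^{\Omega(1)}}$ for every fixed $\varepsilon<1$.*

The proof has two steps. First, an obstruction lets a PDG raise inner products to the power $\theta$.

**Proposition 4.3.** *Suppose that a shape has an obstruction with exponent $\theta$ at an admissible $\gamma$. For all $n$ and $m$, there are value sets of size at most $nm^2+2$, a function $I$ from worlds to $[n]$, and encodings of matrices $a,b\in\{0,1\}^{n\times m}$ as cpds on $\mathcal E_1$ and $\mathcal E_2$, respectively, with the following property. If the counts $c_i=\sum_ja_{ij}b_{ij}$ are not all zero, then there is a possible world, and*
$$\mu_\gamma(I=i)\propto c_i^{\theta}.$$
*For $\theta=\infty$, this means that $I$ is uniform on the rows with the largest count.*

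Second, a product of factors cannot do this. To obtain errors close to 1, we consider $t$ instances at once.

Let $a$ and $b$ each be a list of $t$ matrices in $\{0,1\}^{n\times m}$, and let $c_{u,i}$ be the count in row $i$ of the $u$th pair. Call $(a,b)$ *regular* if, for each $u$, these counts include both a zero and a nonzero value. Given a function $w$, let $\nu_{a,b}$ be the distribution on $[n]^t$ proportional to $\prod_uw(c_{u,i_u})$.

An *$r$-state sampler* consists of nonnegative functions $f_h(a)$ and $g_h(b)$, and labels $\mathbf i(h)\in[n]^t$, for $h\in[r]$. It draws $h$ with probability proportional to $f_h(a)g_h(b)$, and outputs $\mathbf i(h)$. It has error $\varepsilon$ if, on every regular input, its output distribution is defined and is within total variation distance $\varepsilon$ of $\nu_{a,b}$.

**Proposition 4.4.** *Let $w(c)=c^\theta$ for a non-integer $\theta>0$, or let $w(c)=\mathbf 1[c=0]$. For every $\varepsilon<1$, there are integers $t$ and $\ell$ such that, with $n=m^\ell$, every sampler with error $\varepsilon$ has $2^{\Omega(m/\log m)}$ states. There is an $\varepsilon_0>0$, depending only on $w$, for which we can take $t=1$.*

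The intuition is that a state can cheaply insist that $a$ and $b$ share a given entry, but cannot cheaply insist that they share no others. As a function of the count, its average weight therefore has nearly nonnegative finite differences of each fixed order. A fractional power has a negative one.

For first differences, this is Razborov's (1992) corruption lemma, as sharpened by Braun et al. (2012). A general principle of the same kind is known for gadgets over large alphabets (Göös et al. 2016; Kothari, Meka, and Raghavendra 2017). We prove the form that we need directly.

There is a further difficulty. The normalizing constant depends on both inputs and may be arbitrarily small, so a lower bound on nonnegative rank is not enough. In effect, the sampler has unlimited postselection; see Göös, Pitassi, and Watson (2018) for postselection in communication complexity. We control the normalizing constant by rescaling the factors and applying a reverse hypercontractive inequality.

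### 4.3 The Dichotomy

For doubled shapes, Theorems 4.1 and 4.2 cover all cases.

**Theorem 4.5.** *Let $\mathcal G$ be a doubled shape and let $\gamma\ge0$ be admissible. If $\mathcal G$ is divisible at $\gamma$, then $R_0(k)\le k^{O(1)}$. Otherwise, $R_\varepsilon(k)\ge2^{k^{\Omega(1)}}$ for every fixed $\varepsilon<1$.*

This justifies the claims in Examples 1 and 2. Some hypothesis such as doubling is needed. The chain $\mathbb 1\to X\to Y$ with $\alpha=\mathbf 1$ is a Bayesian network, so it specifies the product of its cpds whether or not its weights $\beta$ make it divisible (RH, Theorem 4.1).

**Corollary 4.6.** *For all $\gamma\in[0,1)$ and $\varepsilon<1$, we have $R_\varepsilon(k)\ge2^{k^{\Omega(1)}}$ for*

*(a) every unweighted doubled shape with an undirected cycle through three or more variables of $\mathcal N$; and*

*(b) the unweighted shape $U\to Y\leftarrow V$, with one edge from each source.*

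For Example 1, we can locate the cost more precisely. Up to a logarithmic factor in the number of shared bits, the first clinic can do no better than to put a whole row of its table into the hidden state.

**Theorem 4.7.** *Consider the unweighted shape of Example 1, with $\gamma\in(0,1]$ and $2/\gamma$ not an integer. There are $\varepsilon_0>0$ and an integer $\ell$ for which the following holds. Let $X$ have $m^\ell$ values, let $Y$ have $m+2$ values, and require correctness only on cpds whose entries are multiples of $1/m$. Then error $\varepsilon_0$ requires width $2^{\Omega(m/\log m)}$, while width $2^{O(m)}$ suffices for error 0.*

## 5 Discussion

Our results change the comparison between PDGs and factor graphs in two ways.

- With hidden variables, the correspondence extends beyond $\beta=\gamma\alpha$ to all divisible shapes. For some shapes, this includes the limit semantics.
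- For every other doubled shape with admissible $\gamma$, the barrier that RH suspected applies to all modular translations. The sources must share $k^{\Omega(1)}$ bits of state, although an entire world takes only $O(\log k)$ bits to describe.

The lower bounds concern the interface between the sources. If the translated model has a fixed number of variables, they force one of those variables to have $2^{k^{\Omega(1)}}$ values. They do not exclude a small factor graph in which the sources share polynomially many variables. Our hard instances also use cpds with zero entries.

We have not classified shapes that are not doubled, although Theorems 4.1 and 4.2 both apply to them. Nor have we classified PDGs with hyperedges, whose encoding holds some cpds fixed. It would be interesting to know whether replication, together with computation local to one source, explains every efficient translation in those settings too.

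## Appendix A: Proofs

All logarithms and entropies are natural.

### A.1 Exact Translations

**Proof of Theorem 4.1 (divisible shapes translate exactly).** For $\gamma>0$, subadditivity of entropy shows that $\mu_\gamma$ is the product of the optimal distributions of the components. The same then holds in the limit. A variable with no incident edges is uniform and needs no factor. So we may assume that $\mathcal N$ is connected and that every variable has positive load.

*Structure.* For an adjacent pair $e$, let $d_e$ be the total excess of the edges joining it. By the definition of load,

$$\kappa(S)=\gamma+\sum_{Y\in S}(\kappa(Y)-\gamma)-\sum_{e\subseteq S}d_e. \tag{3}$$

Taking $S=e=\{X,Y\}$ and using divisibility gives

$$d_e=\max\{\kappa(X),\kappa(Y)\}-\gamma. \tag{4}$$

Choose a variable $Y_0$ of least load $\kappa_0$, and a spanning tree rooted at $Y_0$. Write $Y^-$ for the parent of $Y$. Since $\kappa(\mathcal N)=\kappa_0$, equation (3) gives

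$$\sum_{Y\ne Y_0}\big(d_{\{Y^-,Y\}}-(\kappa(Y)-\gamma)\big)+\sum_{e\text{ not in the tree}}d_e=0 .$$

By (4), every term is nonnegative, so every term is zero. Thus $\kappa(Y)\ge\kappa(Y^-)$, and $\kappa(Y)/\kappa(Y^-)$ is an integer. Moreover, both variables of an adjacent pair outside the tree have load $\gamma$.

Let the *core* be $K=\{Y_0\}\cup\{Y:\kappa(Y)=\gamma\}$. It is closed under taking parents and contains all adjacent pairs outside the tree. Either $K=\{Y_0\}$ or $\kappa_0=\gamma$.

Write each conditional entropy in (2) as an entropy minus a mutual information, and regroup using the values of $d_e$ just found. This gives

$$\Psi=\gamma H(\mu)+(\kappa_0-\gamma)H(Y_0)+\sum_{Y\ne Y_0}(\kappa(Y)-\gamma)H(Y\mid Y^-).$$

Define $\Gamma(\mu):=H(K)+\sum_{Y\notin K}H(Y\mid Y^-)-H(\mu)$. It is nonnegative, and vanishes exactly when $\mu=\mu(K)\prod_{Y\notin K}\mu(Y\mid Y^-)$. In both cases for $K$,

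$$\Psi=\kappa_0H(K)+\sum_{Y\notin K}\kappa(Y)H(Y\mid Y^-)-\gamma\Gamma(\mu). \tag{5}$$

*The factor graph.* Keep one copy of each core variable. Working down the tree, for each $Y\notin K$, attach $\kappa(Y)/\kappa(Y^-)$ copies of $Y$ to every copy of $Y^-$. There are then $\kappa(Y)/\kappa_0$ copies of $Y$. Designate one child of the original $Y^-$ as the original $Y$.

An edge $L$ with both endpoints in $K\cup\{\mathbb 1\}$ contributes the factor $p_L^{\beta_L/\kappa_0}$. Any other edge joins some $Y\notin K$ to $Y^-$ or to $\mathbb 1$. It contributes $p_L^{\beta_L/\kappa(Y)}$ once for each copy of $Y$, applied to that copy and, in the first case, its parent.

Let $Q$ be the resulting distribution and $Z$ its normalizing constant. We have $Z>0$ because there is a possible world. Let $\mu^\circ$ be the marginal of $Q$ on the originals.

*Correctness.* Given $\mu$, define a distribution $\hat\mu$ on all the copies. Draw the core from $\mu(K)$, and then draw each copy of $Y$ from $\mu(Y\mid Y^-)$, independently given its parent. Counting copies, and using (2) and (5), the score of $\mu$ is

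$$\kappa_0\big(D(\hat\mu\,\|\,Q)-\ln Z\big)+\gamma\Gamma(\mu). \tag{6}$$

The factor graph consists of trees attached to the core, and all copies of $Y$ have identical subtrees. Hence $Q=\widehat{\mu^\circ}$ and $\Gamma(\mu^\circ)=0$. So $\mu^\circ$ minimizes (6), which proves the theorem for $\gamma>0$.

If $\gamma=0$, then $K=\{Y_0\}$ and all adjacent pairs are in the tree. For small $\gamma'>0$, we have $\Gamma(\mu_{\gamma'})=0$, since otherwise the tree-factored distribution with the same edge marginals would have a lower score. As $\gamma'\to0$, the scores converge uniformly on distributions over possible worlds. Thus any accumulation point $\mu$ of $\mu_{\gamma'}$ minimizes (6) and has $\Gamma(\mu)=0$. The first fact gives $\hat\mu=Q$, and the second then gives $\mu=\mu^\circ$. ∎

### A.2 Encoding Inner Products

**Proof of Proposition 4.3 (obstructions compute powers).** We store a column index $j$ as two additive shares. Consider triples $(i,s,s')\in[n]\times\mathbb Z_m\times\mathbb Z_m$, and put $j=s'-s$.

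An *ordinary value* of a variable records $i$ if the variable is in $C$, records $s$ if it is in $A$, and records $s'$ if it is in $B$. A variable in none of these sets has just one ordinary value. The common head of $L_1$ and $L_2$ has two additional values, $\bot_1$ and $\bot_2$.

For each edge and each ordinary value $x$ of its tail, start with the uniform distribution on the ordinary values $y$ of its head that agree with $x$ on their common coordinates. The number of such $y$ does not depend on $x$. Rows for non-ordinary $x$ are fixed arbitrarily.

On $L_1$, an agreeing pair $(x,y)$ determines all of $(i,s,s')$, because the edge meets $A\subseteq C$ and $B$. Multiply its probability by $a_{ij}$, and move the mass removed to $\bot_1$. Do the same on $L_2$, using $b_{ij}$ and $\bot_2$.

The edge $L_2$ excludes $\bot_1$, and $L_1$ excludes $\bot_2$. Since $A$, $B$, and $C$ are connected, the possible worlds correspond exactly to the triples with $a_{ij}b_{ij}=1$. Let $I$ and $J$ be the indices $i$ and $j$ of a possible world, and extend $I$ to a function of all worlds that does not depend on $a$ or $b$. Every cpd is constant on the possible worlds, so minimizing the score amounts to maximizing $\Psi$.

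Suppose first that $\gamma>0$. The shift $(i,s,s')\mapsto(i,s+1,s'+1)$ preserves the possible worlds and permutes the values of each variable, so it preserves $\Psi$. The unique maximizer is therefore shift-invariant. Under it, each of $s$ and $s'$ is uniform and independent of $(I,J)$.

Let $\chi_A(S)$ indicate that $S$ meets $A$. Since $A\subseteq C$, every set $S$ of variables has entropy

$$H(S)=\chi_C(S)\,H(I)+\chi_A(S)\chi_B(S)\,H(J\mid I)+\chi_{A\cup B}(S)\ln m .$$

Now $\chi_A\chi_B=\chi_A+\chi_B-\chi_{A\cup B}$, and for every nonempty $T\subseteq\mathcal N$,

$$\gamma\chi_T(\mathcal N)+\sum_Ld_L\big(\chi_T(\{X_L,Y_L\})-\chi_T(\{X_L\})\big)=\kappa(T).$$

So on shift-invariant distributions,

$$\Psi=\kappa(C)H(I)+\sigma H(J\mid I)+\kappa(A\cup B)\ln m .$$

This is maximized by making $J$ uniform on the $c_i$ available columns when $I=i$, and taking $\Pr(I=i)\propto c_i^{\sigma/\kappa(C)}$.

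If $\gamma=0$, apply the same calculation at small $\gamma'>0$; it used only that $\sigma$ and $\kappa(C)$ are positive. The exponent tends to $\theta\in(0,\infty]$, and the claim follows. ∎

### A.3 The Sampling Lower Bound

We use the following distribution $\mathcal D$ on pairs of bits. With probability $1/m$, the pair is $(1,1)$. Otherwise it is a *background pair*: one of the two sides is chosen uniformly as its *owner*, the owner's bit is uniform, and the other bit is 0. All coordinates of $(a,b)$ are drawn independently from $\mathcal D$. The count of a row thus has the law $\pi_m=\mathrm{Bin}(m,1/m)$.

Our first lemma concerns a single row.

**Lemma A.1.** *Fix an integer $q\ge1$ and $\eta>0$. There is a $\delta>0$ such that, for all $m>q$ and all $f,g:\{0,1\}^m\to[0,1]$, the numbers $v_c=\mathbb E[f(a)g(b)\mid\text{count}=c]$ satisfy*

$$\sum_{c=0}^q(-1)^{q-c}\binom qc v_c\;\ge\;-\eta\sum_{c=0}^qv_c-O(e^{-\delta m}),$$

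*where the implied constant depends only on $q$ and $\eta$.*

*Proof.* **Step 1: a local inequality.** Let $P$ be a set of size $q$, and let $F(x,y)$ be a nonnegative matrix of rank at most one, indexed by subsets of $P$. For $S\subseteq P$, let $F_S$ be the mean of $F$ when the coordinates in $S$ are $(1,1)$ and the others are independent background pairs. Define

$$\|F\|=\sum_SF_S,\qquad \Delta(F)=\sum_S(-1)^{q-|S|}F_S,\qquad \operatorname{def}(F)=\sum_{x,y}\big|F(x,y)-F(x\cap y,x\cap y)\big| .$$

We claim that $\operatorname{def}(F)=0$ implies $\Delta(F)\ge0$. In this case, $F(x,y)=\varphi(x\cap y)$ for some $\varphi$, and $F_S=\varphi(S)$. Since $F$ has rank at most one,

$$\varphi(x\cap y)\varphi(P)=F(x,y)F(P,P)=F(x,P)F(P,y)=\varphi(x)\varphi(y).$$

If $\varphi(P)=0$, taking $x=y$ shows that $\varphi=0$. Otherwise, scale so that $\varphi(P)=1$. Then $\varphi$ takes values in $\{0,1\}$, and its support is closed under intersections and supersets. So $\varphi(x)=\mathbf 1[x\supseteq P_0]$ for some $P_0$, and $\Delta(F)=\mathbf 1[P_0=P]$. This proves the claim.

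Put $\eta'=2^{-q-1}\eta$. Every entry of $F$ has a positive coefficient in $\|F\|$. So the nonnegative rank-one matrices with $\|F\|=1$ and $\Delta(F)\le-\eta'$ form a compact set. By the claim, $\operatorname{def}$ is bounded away from zero on it. By homogeneity, there is a constant $M=M(q,\eta)$ such that, for all $F$,

$$\Delta(F)\ge-\eta'\|F\|-M\operatorname{def}(F). \tag{7}$$

**Step 2: a random local matrix.** Choose a uniform $q$-subset $P$ of $[m]$, and a uniform owner for each coordinate outside $P$. Let $F(x,y)$ be the mean of $f(a)g(b)$ over the owners' bits, with the coordinates in $P$ set to $(x,y)$. Once the owners are fixed, the two sides are independent, so $F$ has rank at most one. Also,

$$\mathbb E\sum_{|S|=c}F_S=\binom qcv_c .$$

Thus $\mathbb E\,\Delta(F)$ is the left side of the lemma, and $\eta'\,\mathbb E\|F\|\le\frac\eta2\sum_cv_c$.

**Step 3: bounding $\operatorname{def}(F)$.** Given $S\subseteq P$, choose uniform owners on $P\setminus S$ as well. Let $G(z)$ be the value of $f(a)g(b)$ when the coordinates in $S$ are $(1,1)$ and $z\in\{0,1\}^{[m]\setminus S}$ lists the owners' bits. For uniform $z$, let $\bar G$ be the mean of $G$, and let $G_P(z')$ be its mean given $z_{P\setminus S}=z'$.

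Each pair $(x,y)$ with $x\cap y=S$ arises from some $z'$ and some choice of owners on $P\setminus S$. For that choice, $F(x,y)=G_P(z')$ and $F(S,S)=G_P(0)$. Each choice of owners and each $z'$ has probability at least $2^{-q}$. Hence

$$\operatorname{def}(F)\le O_q(1)\sum_{S\subseteq P}\mathbb E\,\big|G_P(z')-\bar G\big|, \tag{8}$$

where the expectation is over $z'$ and the owners on $P\setminus S$.

To average the terms with $|S|=c$, choose $S$ first, then all owners outside $S$, and then the uniform $(q-c)$-set $P\setminus S$. The first two choices determine $G$. We may assume that $\bar G>0$.

Since $G\le1$, the distribution with density $G/\bar G$ has relative entropy at most $\ln(1/\bar G)$ with respect to the uniform distribution. Each coordinate lies in $P\setminus S$ with probability $\frac{q-c}{m-c}\le\frac qm$. By Shearer's inequality, the marginal on $P\setminus S$ therefore has expected relative entropy at most $\frac qm\ln(1/\bar G)$. Pinsker's and Jensen's inequalities, together with the trivial bound $2\bar G$, give

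$$\mathbb E_{P,z'}|G_P(z')-\bar G|\le\min\Big\{\bar G\sqrt{\tfrac{2q}m\ln(1/\bar G)},\;2\bar G\Big\}\le\bar G\sqrt{2q\delta}+2e^{-\delta m}$$

for every $\delta>0$. The last step distinguishes whether or not $\bar G\ge e^{-\delta m}$.

The mean of $\bar G$ over $S$ and the owners is $v_c$. So (8) yields
$$\mathbb E\operatorname{def}(F)\le O_q(1)\Big(\sqrt\delta\sum_cv_c+e^{-\delta m}\Big).$$
Take expectations in (7), and choose $\delta$ small enough that this term contributes at most $\frac\eta2\sum_cv_c+O(e^{-\delta m})$. ∎

The next lemma is a reverse hypercontractive inequality (Borell 1982; Mossel, Oleszkiewicz, and Sen 2013). We include a proof because we need its exponent to be logarithmic in $m$.

**Lemma A.2.** *Let $m\ge5$, and let $(a,b)$ consist of finitely many independent pairs from $\mathcal D$. For all $[0,1]$-valued $f$ and $g$,*
$$\mathbb E[f(a)g(b)]\ge(\mathbb Ef\cdot\mathbb Eg)^{250\ln m}.$$

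*Proof.* Let $p=1/(250\ln m)$ and $\|f\|_p=(\mathbb Ef^p)^{1/p}$. Since $f^p\ge f$ on $[0,1]$, it suffices to prove $\mathbb E[fg]\ge\|f\|_p\|g\|_p$ for all nonnegative $f$ and $g$. This inequality passes from one coordinate to many: condition on all coordinates but the last, apply it there, and induct.

For one coordinate, by continuity and scaling we may take $f(a)=e^{x(a-\mathbb Ea)}$ and $g(b)=e^{y(b-\mathbb Eb)}$. By symmetry, assume that $|x|\ge|y|$. Write $fg=e^\xi$, so that $\mathbb E\xi=0$. The pairs $(0,0)$ and $(1,0)$ each have probability at least $1/5$, so $\mathbb E\xi^2\ge x^2/25$.

If $|x|\le1$, then $\xi\ge-2$, so $e^\xi\ge(1+\xi/2)^2$. It follows that $\ln\mathbb Ee^\xi\ge\ln(1+x^2/100)\ge x^2/200$. If $|x|>1$, Jensen's inequality gives $\ln\mathbb Ee^\xi\ge|x|\ln\mathbb Ee^{\xi/|x|}\ge|x|/200$. On the other hand, Hoeffding's lemma gives $\ln(\|f\|_p\|g\|_p)\le px^2/4$. Since $p\le1/50$, these bounds prove the inequality when $p|x|\le1/50$.

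Suppose that $p|x|>1/50$. Each value of $a$ has probability at least $1/4$, so

$$\mathbb Ef^p\le(\max f)^p\Big(1-\tfrac14(1-e^{-1/50})\Big)\le(\max f)^pe^{-1/250}.$$

Thus $\|f\|_p\le(\max f)/m$. All four pairs have probability at least $1/m$, so $\mathbb E[fg]\ge(\max f)(\max g)/m\ge\|f\|_p\|g\|_p$. ∎

The last lemma is a case of matrix scaling (Sinkhorn 1967).

**Lemma A.3.** *Given positive functions $f_1,\dots,f_r$ on a finite probability space, there are reals $\tau_h$ such that each function $\tilde f_h=e^{\tau_h}f_h/\sum_{h'}e^{\tau_{h'}}f_{h'}$ has mean $1/r$.*

*Proof.* On the hyperplane $\sum_h\tau_h=0$, the function $\mathbb E\ln\sum_he^{\tau_h}f_h$ tends to infinity with $\|\tau\|$, so it has a minimum. There its partial derivatives $\mathbb E\tilde f_h$ are equal, and they sum to 1. ∎

**Proof of Proposition 4.4 (samplers need many states).** We construct a statistic whose mean exceeds 1 under the target distribution, and show that a small sampler cannot match it.

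*The statistic.* Some difference $\Delta_q=\sum_{c\le q}(-1)^{q-c}\binom qcw(c)$ with $q\ge1$ is negative. For $w=\mathbf 1[c=0]$, take $q=1$. For $w=c^\theta$, Newton's formula gives $c^\theta=\sum_q\Delta_q\binom cq$ at all integers $c\ge0$. If every $\Delta_q$ were nonnegative, comparing growth rates would force $\Delta_q=0$ for $q>\theta$. Then $c^\theta$ would agree with a polynomial of degree less than $\theta$, which is impossible.

Fix such a $q$, and fix $\eta>0$ with $\Delta_q+\eta\sum_{c\le q}w(c)<0$. Define

$$\Lambda(c)=c!\Big((-1)^{q-c}\binom qc+\eta\Big)\ \text{ for }c\le q,\qquad\Lambda(c)=0\ \text{ for }c>q.$$

Let $\rho$ be the distribution on the nonnegative integers proportional to $w(c)/c!$. Then $\mathbb E_\rho\Lambda<0$. So for a small enough constant $\lambda>0$, the function $\psi=1-\lambda\Lambda$ takes values in $[\frac12,\frac32]$ and satisfies $\mathbb E_\rho\ln\psi>0$.

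For each fixed $c$, we have $c!\,\pi_m(c)\to1/e$. Lemma A.1, applied with $\eta/2$, therefore shows that $\mathbb E[fg\,\Lambda(\text{count})]\ge-O(e^{-\delta m})$ for large $m$, uniformly over $[0,1]$-valued functions $f,g$ of one row. Equivalently,

$$\mathbb E[fg\,\psi(\text{count})]\le\mathbb E[fg]+O(e^{-\delta m}). \tag{9}$$

For $\mathbf i\in[n]^t$, our statistic is $T_{\mathbf i}(a,b)=\prod_{u\le t}\psi(c_{u,i_u})$.

*Typical inputs.* Choose an integer $\ell_0\ge0$ such that $w(c)\le m^{\ell_0}$ whenever $c\le m$, and let $n=m^{2\ell_0+5}$. Call $(a,b)$ *typical* if, for all $u$ and $c$, the fraction of rows $i$ with $c_{u,i}=c$ is within $m^{-\ell_0-2}$ of $\pi_m(c)$. By Hoeffding's inequality,

$$\Pr[(a,b)\text{ is not typical}]\le2t(m+1)e^{-2m}. \tag{10}$$

For large $m$, typical inputs are regular. Their count frequencies, weighted by $w$, differ from $\pi_mw$ by at most $(m+1)/m^2$ in $\ell_1$ norm. Also, $\pi_m(c)w(c)\to w(c)/(e\,c!)$ in $\ell_1$ by dominated convergence, since $\pi_m(c)\le1/c!$. So under $\nu_{a,b}$, the selected counts $(c_{u,i_u})_{u\le t}$ have a law within $o(1)$ of $\rho^t$, uniformly over typical inputs.

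*The statistic must be large.* Take an $r$-state sampler with error $\varepsilon$. There are finitely many inputs, so by adding a small constant to every $f_h$ and $g_h$, we can make these functions positive while adding at most $1/m$ to the error. Let $\bar T(a,b)$ be the mean of $T_{\mathbf i}(a,b)$ when $\mathbf i$ is the sampler's output. We claim that, for a suitable $t$, some constant $\zeta>0$, and all large $m$,

$$\bar T(a,b)\ge1+\zeta\quad\text{on all typical inputs.} \tag{11}$$

For small error, take $t=1$ and $\zeta=\varepsilon_0=(\mathbb E_\rho\psi-1)/3$, which is positive by Jensen's inequality. The range of $\psi$ has length at most 1. So if $\varepsilon\le\varepsilon_0$, then $\bar T\ge\mathbb E_\rho\psi-\varepsilon_0-o(1)$, which gives (11).

For general $\varepsilon<1$, use the law of large numbers to choose $t$ such that, under $\rho^t$, the product of the values of $\psi$ is at least $8/(1-\varepsilon)$ with probability at least $(1+\varepsilon)/2$. Under the sampler, this event has probability at least $(1-\varepsilon)/2-o(1)\ge(1-\varepsilon)/4$. So $\bar T\ge2$.

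*A small sampler cannot achieve this.* Apply Lemma A.3 to the $f_h$ and, separately, to the $g_h$, using the marginal distributions of $a$ and $b$. We obtain $[0,1]$-valued functions $\tilde f_h$ and $\tilde g_h$, each with mean $1/r$. Factors that do not depend on $h$ cancel on normalization. So there are positive weights $\omega_h$, summing to 1, such that the sampler chooses $h$ with probability

$$\frac{\omega_h\tilde f_h(a)\tilde g_h(b)}{Z(a,b)},\qquad Z=\sum_h\omega_h\tilde f_h\tilde g_h\le1 .$$

By Lemma A.2,

$$\mathbb EZ\ge r^{-500\ln m}. \tag{12}$$

For a fixed $h$, the $t$ factors of $T_{\mathbf i(h)}$ are bounded and nonnegative, and depend on distinct rows. We can remove them one at a time, by conditioning on all other rows and applying (9). This gives
$$\mathbb E[\tilde f_h\tilde g_hT_{\mathbf i(h)}]\le\mathbb E[\tilde f_h\tilde g_h]+O(e^{-\delta m}).$$
Averaging with the weights $\omega_h$, we get $\mathbb E[Z\bar T]\le\mathbb EZ+O(e^{-\delta m})$.

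On the other hand, (10), (11), and $Z\le1$ give
$$\mathbb E[Z\bar T]\ge(1+\zeta)\big(\mathbb EZ-2t(m+1)e^{-2m}\big).$$
Hence $\mathbb EZ\le e^{-\Omega(m)}$. By (12), $\ln r=\Omega(m/\ln m)$. ∎

### A.4 Lower Bounds for Translations

**Proof of Theorem 4.2 (obstructions force large width).** Let $\theta$ be the exponent of the obstruction. Put $w(c)=c^\theta$ if $\theta<\infty$, and $w(c)=\mathbf 1[c=0]$ otherwise. Take $t$ and $n=m^\ell$ from Proposition 4.4.

If $\theta<\infty$, each source forms the Kronecker product of its $t$ matrices. In the resulting pair of matrices, row $(i_1,\dots,i_t)$ has count $\prod_uc_{u,i_u}$.

If $\theta=\infty$, the first source begins by replacing each of its rows $x$ with $(\mathbf 1-x,\,x)$, and the second by replacing each of its rows $y$ with $(\mathbf 1,\,\mathbf 1-y)$. This changes a count $c$ to $m-c$. They then form Kronecker products, obtaining the counts $\prod_u(m-c_{u,i_u})$. On regular inputs, these are largest exactly when every $c_{u,i_u}$ is zero.

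In both cases, Proposition 4.3 gives value sets of size $m^{O(1)}$ and, for each regular input, a PDG in which $I$ has law $\nu_{a,b}$. A modular translation of width $r$ and error $\varepsilon$ is now an $r$-state sampler with error $\varepsilon$. Its states are the pairs $(\mathbf w,h)$, labeled by $I(\mathbf w)$. Hence $r\ge2^{\Omega(m/\log m)}$. For large $k$, we can take $m=k^{\Omega(1)}$. ∎

**Proof of Theorem 4.5 (the dichotomy).** By Theorems 4.1 and 4.2, it suffices to show that a doubled shape with no obstruction is divisible.

Let $A$ and $B$ be disjoint connected sets joined by an edge. By (3), $\sigma=\kappa(A)+\kappa(B)-\kappa(A\cup B)$ equals $\gamma$ plus the total excess of the edges between them. This is positive, since $d_L=\beta_L>0$ when $\gamma=0$.

Because the shape is doubled, $A$ and $B$ are joined by parallel edges from the two sources. We can take $C=A$ or $C=A\cup B$ in Definition 4.2, and can exchange the roles of $A$ and $B$. Since none of these choices is an obstruction, $\sigma$ is an integer multiple of each of $\kappa(A)$, $\kappa(B)$, and $\kappa(A\cup B)$. In particular, all three are positive.

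Now $\kappa(A)+\kappa(B)=\sigma+\kappa(A\cup B)>\sigma$, so the larger of $\kappa(A)$ and $\kappa(B)$ exceeds $\sigma/2$. As it divides $\sigma$, it equals $\sigma$. So it is a multiple of the smaller, and

$$\kappa(A\cup B)=\min\{\kappa(A),\kappa(B)\}.$$

Taking $A$ and $B$ to be singletons gives the conditions on adjacent pairs in Definition 4.1. Growing a connected set one variable at a time gives the condition on components. ∎

**Proof of Corollary 4.6.** For (a), every edge has excess $1-\gamma>0$. The proof of Theorem 4.1 shows that, in a divisible shape, adjacent pairs outside a spanning forest have zero excess. So a shape with a cycle is not divisible, and Theorem 4.5 applies.

For (b), take $A=B=\{Y\}$, so that $\sigma=2-\gamma$. If $0<\gamma<1$, take $C=\{U,Y\}$, which has load 1. If $\gamma=0$, take $C=\{U,Y,V\}$, which has load 0. Either way we have an obstruction, and Theorem 4.2 applies. ∎

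**Proof of Theorem 4.7.** The sets $A=C=\{X\}$ and $B=\{Y\}$ give an obstruction with exponent $2/\gamma-1$. In the construction of Proposition 4.3, $X$ then has $nm$ values, $Y$ has $m+2$ values, and all cpd entries are multiples of $1/m$. The lower bound follows from the case $t=1$ of Proposition 4.4, in which $n$ is a fixed power of $m$.

For the upper bound, note that here $\Psi=\gamma H(X)+(2-\gamma)H(Y\mid X)$. Minimizing (2) first over $\mu(Y\mid X)$ and then over $\mu(X)$ gives (1).

Let $\mathcal H$ be the set of distributions on the values of $Y$ whose entries are multiples of $1/m$. It has $\binom{2m+1}{m}\le2^{2m+1}$ elements. The first source supplies $\phi_1(x,y,h)=\mathbf 1[h=p(\cdot\mid x)]$. The second supplies the right side of (1), with $h$ in place of $p(\cdot\mid x)$. This translation is exact, and has width $2^{O(m)}$. ∎
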